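# Complete second laws for the entanglement-assisted conversion of quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single free-energy inequality decides which conversions between many copies of quantum states are possible. We find the corresponding criterion for finite-dimensional quantum channels between two laboratories. Each laboratory applies local unitaries and pays for them in average work. The two heat baths may be entangled, provided each is locally thermal. In this model we determine all asymptotic rates at which one channel simulates another in diamond norm, together with the work each side spends on its worst input. The answer is a hierarchy of additive, single-letter second laws. The first level contains the entanglement-assisted capacity and the channel entropy, and it suffices when the target has a full-rank Choi matrix. Level $k$ concerns $k$ inputs that the channel's environment cannot distinguish, and no level follows from the lower ones. The theory becomes reversible if the sender's work is free and the receiver can buy noiseless qubit transmissions at $2k_BT\log 2$ each. For a trivial output Hamiltonian, the completely passive channels are then the maximum-entropy thermal channels of nonnegative inverse temperature and the minimizers of the charge. Under zero-work conversions, there are also nonthermal completely passive channels that do not minimize the charge.

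## I. Introduction

Take a quantum system in contact with a heat bath, and let $\gamma$ be its thermal state. In units of $k_BT$, the free energy of a state $\rho$ is
$$F(\rho)=D(\rho\|\gamma).$$
Three facts organize the thermodynamics of many independent copies.

1. **Second law [2,3].** One state can be turned into another exactly when the work supplied covers the increase in $F$.
2. **Reversibility [2].** Without work, $\rho$ is converted into $\sigma$ at the rate $F(\rho)/F(\sigma)$, so a round trip loses nothing.
3. **Complete passivity [4].** Thermal states and ground states are the only states whose energy no unitary can lower, however many copies are available.

Faist and Khatri [1] defined *thermal channels* as maximizers of the channel entropy [5] under linear constraints; see also [6]. They asked for a thermodynamic theory of channels in which these play the role of thermal states [1, Sec. VII]. They noted that such a theory has to treat the identity channel as a resource, and that their proposed construction needs asymptotic reversibility with a single monotone. They also anticipated that thermal channels are the only completely passive ones.

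Earlier theories address parts of this question. When input and output belong to one laboratory, the identity is free and the relevant quantity is the thermodynamic capacity [7]. Badhani, Dhanuja and Das [8] obtained a reversible theory by allowing every superchannel that preserves the thermal replacer channel. That class is defined axiomatically, and it can turn a channel that transmits nothing into one that does. Related work treats conditional channel entropies [9], higher-order transformations [10] and the thermodynamics of classical communication [11]. When work is ignored and entanglement is free, the quantum reverse Shannon theorem shows that the entanglement-assisted capacity fixes every conversion rate [12–14].

Here we solve the conversion problem for local operations with explicit heat baths, keeping track of communication and of the work on both sides.

### A. Overview of the main results

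Throughout, systems are finite-dimensional and work means average work. The sender and the receiver may share any state whose two marginals are thermal. Error and work bounds must hold for every input, including inputs entangled across channel uses.

For a channel $\mathcal M$ and an input $\phi$, let $I_{\mathcal M}(\phi)$ be the mutual information between the output and a purification of $\phi$. Set $D_{\mathcal M}(\phi)=I_{\mathcal M}(\phi)+F(\mathcal M(\phi))$, and let $\widehat{\mathcal M}$ be a complementary channel. For nonnegative weights $\theta=(a_j,b_j,c_j)_{j=1}^k$, define the *level-$k$ potential*
$$
G_\theta(\mathcal M)=\max_{\widehat{\mathcal M}(\phi_1)=\dots=\widehat{\mathcal M}(\phi_k)}\ \sum_{j=1}^k\big[a_jI_{\mathcal M}(\phi_j)+b_jD_{\mathcal M}(\phi_j)-c_jF(\phi_j)\big].\tag{1}
$$

**The second laws.** Our main result is Theorem 2.

> **Theorem (informal).** Asymptotically, each use of $\mathcal N$ yields $r$ uses of $\mathcal M$, with work $w_A$ at the sender and $w_B$ at the receiver, if and only if
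> $$rG_\theta(\mathcal M)\le G_\theta(\mathcal N)+\sum_j(b_jw_B+c_jw_A)\quad\text{for all }\theta .$$

The laws with $k\ge2$ arise from superpositions of macroscopically different inputs. If the target's environment cannot distinguish the branches, then the environment of the simulation must not distinguish them either. Related effects are entanglement spread [13,15] and the decoherence caused by an input-dependent work cost [16]. No level follows from the lower ones (Proposition 4).

**The channel entropy.** Take a trivial output Hamiltonian. Simulating $\mathcal M$ without work requires exactly $[\log d_B-S(\mathcal M)]/(2\log2)$ noiseless qubits per use (Corollary 3). A thermal channel is therefore a cheapest channel to simulate among those meeting its constraints. If the sender's work is free and noiseless transmissions can be bought at their work value, then $\log d_B-S(\mathcal M)$ fixes all rates (Theorem 5).

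**Complete passivity.** In that reversible theory, the state characterization of complete passivity carries over to channels. For zero-work conversions, we characterize the completely passive channels whose output depends on their input (Theorem 6). Some of them are not thermal (Proposition 7).

## II. Preliminaries

### A. States, channels and work

Logarithms are natural and $k_BT=1$. Each system $S$ has a Hamiltonian $H_S$, shifted so that its thermal state is $\gamma_S=e^{-H_S}$. Hamiltonians of composite systems add. We call $H_S$ *trivial* if $\gamma_S$ is the maximally mixed state $\pi_S$. With these conventions, $F(\rho)=\operatorname{tr}(H\rho)-S(\rho)$.

A unitary $U$ applied to $\rho$ costs the work
$$\operatorname{tr}[H(U\rho U^\dagger-\rho)]=F(U\rho U^\dagger)-F(\rho).$$
This is the notion of work that underlies passivity. It can be supplied by an ideal weight [3,18].

A channel $\mathcal M:A\to B$ has a Stinespring isometry $V_{\mathcal M}:A\to BE$ and a complementary channel $\widehat{\mathcal M}:A\to E$. We write $|\phi\rangle_{AR}$ for a purification of $\phi$. A *replacer* is a channel with constant output, and $\mathcal G$ denotes the replacer with output $\gamma_B$. The noiseless channel of dimension $d$ with trivial Hamiltonians is $\mathrm{id}_d$.

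### B. Entropy measures for channels

The two functions in (1) are
$$I_{\mathcal M}(\phi)=S(\phi)+S(\mathcal M(\phi))-S(\widehat{\mathcal M}(\phi)),$$
$$D_{\mathcal M}(\phi)=D\big(\mathcal M(\phi_{AR})\,\|\,\gamma_B\otimes\phi_R\big)=S(\phi)-S(\widehat{\mathcal M}(\phi))+\operatorname{tr}[H_B\mathcal M(\phi)].\tag{2}$$
They obey $0\le I_{\mathcal M}\le D_{\mathcal M}$. The maximum of $I_{\mathcal M}$ is the entanglement-assisted capacity [12]. The maximum of $D_{\mathcal M}$ is the channel relative entropy $D(\mathcal M\|\mathcal G)$. For trivial $H_B$ it equals $\log d_B-S(\mathcal M)$, where $S(\mathcal M)$ is the channel entropy [5]. If $\phi$ has full rank, then $I_{\mathcal M}(\phi)=0$ only for replacers.

**Lemma 1.** The functions $I_{\mathcal M}$, $D_{\mathcal M}$ and $-F$ are continuous and concave in the input. For a tensor product of channels, each is at most the sum of its values on the marginals of the input, with equality for product inputs. Both $I_{\mathcal M}(\phi)$ and $D_{\mathcal M}(\phi)$ are convex in $\mathcal M$.

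*Proof.* We have $S(\phi)-S(\widehat{\mathcal M}(\phi))=S(B|E)$. Conditional and unconditional entropies are concave and subadditive, and energies are linear. The last claim follows from joint convexity of the relative entropy. ∎

Thus (1) is a convex optimization problem. It is also additive:
$$G_\theta(\mathcal M_1\otimes\mathcal M_2)=G_\theta(\mathcal M_1)+G_\theta(\mathcal M_2).$$
Indeed, the constraint in (1) is preserved under taking marginals and under taking tensor products.

## III. Thermodynamic conversion of channels

### A. Definition of the allowed protocols

Let $\mathcal N:A'\to B'$ be the available channel, with environment $E'$. Let $\mathcal M:A\to B$ be the target. A protocol that uses $n$ copies of $\mathcal N$ to simulate $m$ copies of $\mathcal M$ has the following form.

1. The sender holds $A'^n$ and a bath $X$. The receiver holds $B^m$ and a bath $Y$. The baths are finite systems with arbitrary Hamiltonians. The initial state is any state whose marginals on $A'^nX$ and on $B^mY$ are thermal.
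2. The sender is given the input $A^m$ and applies a unitary to $A^mA'^nX$, at work cost $W_A$.
3. The systems $A'^n$ pass through $\mathcal N^{\otimes n}$.
4. The receiver applies a unitary to $B'^nB^mY$, at work cost $W_B$, and outputs $B^m$.

The shared state need not be globally thermal. It plays the role of free entanglement, and neither party can extract work from it alone. The *error* of the protocol is half the diamond norm of the difference between the resulting channel and $\mathcal M^{\otimes m}$.

**Definition.** Let $r>0$ and $w_A,w_B\in\mathbb R$. The triple $(r,w_A,w_B)$ is *achievable* if, for every $\delta>0$ and all large $n$, some protocol

- uses at most $(1+\delta)n$ copies of $\mathcal N$;
- simulates $\lfloor rn\rfloor$ copies of $\mathcal M$ with error at most $\delta$;
- has $W_A\le n(w_A+\delta)$ and $W_B\le n(w_B+\delta)$ on every input.

Negative work is work gained.

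### B. The second laws

**Theorem 2.** For any finite-dimensional channels $\mathcal N,\mathcal M$ and any Hamiltonians, the following are equivalent.

(i) The triple $(r,w_A,w_B)$ is achievable.

(ii) For every output state $\eta$ of $\widehat{\mathcal M}$ there is a state $\eta'$ with the following property. Each $\phi$ with $\widehat{\mathcal M}(\phi)=\eta$ has a partner $\phi'$ with $\widehat{\mathcal N}(\phi')=\eta'$ and
$$
rI_{\mathcal M}(\phi)\le I_{\mathcal N}(\phi'),\qquad rD_{\mathcal M}(\phi)\le D_{\mathcal N}(\phi')+w_B,\qquad F(\phi')\le rF(\phi)+w_A.\tag{3}
$$

(iii) For every $k$ and all nonnegative weights $\theta$,
$$rG_\theta(\mathcal M)\le G_\theta(\mathcal N)+\sum_{j=1}^k(b_jw_B+c_jw_A).\tag{4}$$

In (iii) it suffices to take $k\le d_{A'}^2$. It suffices to take $k=1$ if $\widehat{\mathcal M}$ is injective, and in particular if $\mathcal M$ has a full-rank Choi matrix.

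We prove the equivalence of (ii) and (iii) here, and (i) ⇒ (ii) in Sec. III C. The implication (ii) ⇒ (i) is proved in Appendix B.

*Proof that (ii) and (iii) are equivalent.* Assume (ii), and take an optimal tuple in $G_\theta(\mathcal M)$. Its partners form an admissible tuple for $G_\theta(\mathcal N)$. The weighted sum of the inequalities (3) gives (4).

Assume (iii), and fix $\eta$. For $\phi$ with $\widehat{\mathcal M}(\phi)=\eta$, let $K(\phi)$ be the set of states $\widehat{\mathcal N}(\phi')$ with $\phi'$ satisfying (3). This set is compact and convex by Lemma 1. We must show that all the sets $K(\phi)$ have a common point.

Take $k$ such inputs $\phi_1,\dots,\phi_k$. Let $\mathcal C\subset\mathbb R^{3k}$ consist of the vectors that are entrywise at most
$$\big(I_{\mathcal N}(\phi_j'),\ D_{\mathcal N}(\phi_j')+w_B,\ w_A-F(\phi_j')\big)_{j=1}^k$$
for some tuple with $\widehat{\mathcal N}(\phi'_1)=\dots=\widehat{\mathcal N}(\phi'_k)$. The set $\mathcal C$ is closed, convex and downward closed.

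Suppose the vector $r\big(I_{\mathcal M}(\phi_j),D_{\mathcal M}(\phi_j),-F(\phi_j)\big)_j$ lay outside $\mathcal C$. A strictly separating functional would have nonnegative coefficients and would violate (4). Hence $\bigcap_jK(\phi_j)\neq\emptyset$.

The sets $K(\phi)$ lie in an affine space of dimension at most $d_{A'}^2-1$. By Helly's theorem, the laws with $k\le d_{A'}^2$ already give a point common to all of them.

If $\widehat{\mathcal M}$ is injective, there is only one $\phi$ for each $\eta$, and $k=1$ suffices. If the Choi matrix has full rank, the Kraus operators $M_a$ span all maps $A\to B$. The products $M_b^\dagger M_a$ then span all operators on $A$, so $\widehat{\mathcal M}$ is injective. ∎

### C. Necessity of the second laws

*Proof that (i) implies (ii).* Take a sequence of protocols with $\delta\to0$ and $n\to\infty$. After adding idle uses, each has $n'=\lfloor(1+\delta)n\rfloor$ uses of $\mathcal N$ and $m=\lfloor rn\rfloor$ outputs. On the input $|\phi\rangle_{AR}^{\otimes m}$, let $\rho'$ be the state sent into $\mathcal N^{\otimes n'}$. Let $\bar\phi$ be the average of its single-copy marginals. In this proof $R$ denotes all $m$ reference systems.

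The sender starts with free energy $mF(\phi)$. Data processing and Lemma 1 give
$$W_A\ge F(\rho')-mF(\phi)\ge n'F(\bar\phi)-mF(\phi).\tag{5}$$

Let $\tilde Y=B^mY$. Let $\sigma$ be the state of $R\tilde YB'^{n'}$ before the receiver acts, and let $\tau$ be the final state of $RB^m$. The sender touches neither $R$ nor $\tilde Y$, so $\sigma_{R\tilde Y}=\sigma_R\otimes\gamma_{\tilde Y}$. Therefore
$$I(R:B^m)_\tau\le I(R:\tilde YB'^{n'})_\sigma\le I(R\tilde Y:B'^{n'})_\sigma\le n'I_{\mathcal N}(\bar\phi).\tag{6}$$
The last step uses data processing from a purification of $\rho'$, followed by Lemma 1.

The receiver's unitary changes the relative entropy to $\sigma_R\otimes\gamma_{\tilde YB'^{n'}}$ by exactly $W_B$. In the same way, this gives
$$D(\tau\|\sigma_R\otimes\gamma_B^{\otimes m})\le D(\sigma\|\sigma_{R\tilde Y}\otimes\gamma_{B'}^{\otimes n'})+W_B\le n'D_{\mathcal N}(\bar\phi)+W_B.\tag{7}$$
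By the Fannes inequality, the left sides of (6) and (7) are $mI_{\mathcal M}(\phi)+o(n)$ and $mD_{\mathcal M}(\phi)+o(n)$. Every limit point $\phi'$ of $\bar\phi$ thus satisfies (3).

It remains to compare environments. Two channels at diamond distance $\epsilon$ have Stinespring isometries, into a common environment, at operator distance at most $\sqrt\epsilon$ [19]. The systems $E'^{n'}$ belong to the environment of the simulation. Their state is therefore within $O(\sqrt\delta)$ of $\Lambda(\widehat{\mathcal M}(\phi)^{\otimes m})$, for a channel $\Lambda$ that does not depend on $\phi$. Consequently,
$$\widehat{\mathcal M}(\phi)=\widehat{\mathcal M}(\phi_0)\quad\Longrightarrow\quad\|\widehat{\mathcal N}(\bar\phi)-\widehat{\mathcal N}(\bar\phi_0)\|_1=O(\sqrt\delta).$$
Given $\eta$, choose $\phi_0$ with $\widehat{\mathcal M}(\phi_0)=\eta$. Pass to a subsequence along which $\widehat{\mathcal N}(\bar\phi_0)$ converges. Its limit $\eta'$ satisfies (ii). ∎

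### D. Outline of the protocol

For a fixed pair $(\phi,\phi')$, one random linear map converts $\mathcal N^{\otimes n}$ directly into $\mathcal M^{\otimes m}$. The conversion consumes entanglement
$$h=nS(\phi')+mS(\widehat{\mathcal M}(\phi))-mS(\phi),\tag{8}$$
up to a small overhead. Drawing this entanglement from the baths lowers the energy of each by $h$. The sender must then dispose of $E^m$, and the receiver of a purification of $E'^n$. Adding these contributions to the energy changes of the inputs and outputs gives exactly the work terms in (3).

For an unknown input, the sender estimates $\eta$ from a small sample of the target's *environment*, which causes no error. She estimates $\phi$ coherently from a second sample. Condition (ii) lets her choose $\phi'$ so that the second estimate leaves no record. The receiver can then undo that estimate.

## IV. Examples

### A. Noiseless channels and the channel entropy

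**Corollary 3.**

(a) If the sender spends $w_A\ge0$ per use of $\mathcal N$, the largest work per use that the receiver can gain is $\max\{D_{\mathcal N}(\phi):F(\phi)\le w_A\}$.

(b) The channel $\mathcal N$ transmits $r$ qubits per use with work $(w_A,w_B)$ if and only if some $\phi$ has $F(\phi)\le w_A$ and
$$2r\log2\le\min\{I_{\mathcal N}(\phi),\,D_{\mathcal N}(\phi)+w_B\}.$$

(c) Without work, $\mathrm{id}_2$ simulates $\mathcal M$ at rate $r$ if and only if $rD(\mathcal M\|\mathcal G)\le2\log2$.

*Proof.* For (a), apply Theorem 2(ii) with $\mathcal M=\mathrm{id}_1$. For (b) and (c), note that the input $\pi$ maximizes $I$, $D$ and $-F$ simultaneously for $\mathrm{id}_2$. The maxima are $2\log2$, $2\log2$ and $0$. Part (c) also uses $I_{\mathcal M}\le D_{\mathcal M}$. ∎

Part (a) agrees with the known work value of conditional entropy [8,17]. By (b) and (c), a channel that is not a replacer can be exchanged reversibly with noiseless qubits at zero work exactly when $I_{\mathcal N}(\gamma_{A'})=D(\mathcal N\|\mathcal G)$. For large $w_A$ and $w_B$, Theorem 2 reduces to $r\max I_{\mathcal M}\le\max I_{\mathcal N}$, which recovers [12–14].

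### B. A conversion forbidden only at the second level

Let $\mathcal M$ be the noiseless qubit channel with trivial input Hamiltonian and output Hamiltonian $\varepsilon|1\rangle\langle1|+z$, where $z=\log(1+e^{-\varepsilon})$. Let $\mathcal N$ completely dephase three qubits. Its first output qubit has that same Hamiltonian, and all its other Hamiltonians are trivial. Take $r=1$ and zero work.

Every input $\phi$ has a partner satisfying (3), namely $\phi'=\operatorname{diag}(\phi)\otimes\pi$. Indeed,
$$I_{\mathcal N}(\phi')\ge\log4\ge I_{\mathcal M}(\phi),\qquad F(\phi')\le F(\phi),$$
$$D_{\mathcal N}(\phi')=\varepsilon\phi_{11}+z+\log4\ \ge\ \varepsilon\phi_{11}+z+S(\phi)=D_{\mathcal M}(\phi).$$
So all first-level laws hold.

However, $\widehat{\mathcal M}$ is constant, so (ii) requires all partners to have the same diagonal. The partner of $\phi=\pi$ must be $\pi$. The partner of $|1\rangle\langle1|$ then has $D_{\mathcal N}(\phi')\le\varepsilon/2+z+\log4$, whereas $D_{\mathcal M}(|1\rangle\langle1|)=\varepsilon+z$. The conversion is therefore impossible when $\varepsilon>2\log4$.

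There is enough capacity here to teleport the qubit. But if the sender supplies energy only when the output needs it, the environment of $\mathcal N$ learns which input was present.

### C. No level is redundant

**Proposition 4.** For every $k\ge2$ there are $\mathcal N$, $\mathcal M$ and $w_A$ such that, with $r=1$ and $w_B=0$, all laws of level below $k$ hold and a law of level $k$ fails.

*Proof.* Let $\lambda$ be a large integer. Let $B=\bigoplus_{j=1}^kB_j$, where $B_j$ consists of $\lambda(k^2-j^2)$ qubits and has energy $\log\dim B_j+4\lambda jk\log2+z$. The constant $z$ normalizes $\gamma_B$.

All input Hamiltonians are trivial. The target $\mathcal M$ is the identity on $B$. The channel $\mathcal N_0$ has input $\bigoplus_{l=1}^kB_l^\perp$, where $B_l^\perp$ is the orthogonal complement of $B_l$ in $B$. It measures $l$ and embeds $B_l^\perp$ in $B$. Set $\mathcal N=\mathcal N_0\otimes\mathrm{id}_k$ and $w_A=\log d_{A'}$.

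Since $0\le F(\phi')\le w_A$, it suffices to consider laws with all $c_j=0$. Each term of (1) is then a nonnegative multiple of $f_s=(1-s)I+sD$ for some $s\in[0,1]$. The factor $\mathrm{id}_k$ contributes $2\log k$ to each $f_s$.

For $\mathcal M$ we have $f_s(\phi)=(2-s)S(\phi)+s\operatorname{tr}(H_B\phi)$. On the maximally mixed state of $B_j$ this equals
$$v_j(s)=2\lambda\log2\,(k^2-j^2+2jks)+sz.$$
For any input, $f_s(\phi)\le2\log k+\max_jv_j(s)$, with the maximum over the blocks that $\phi$ occupies.

A law of level below $k$ involves fewer than $k$ values of $s$. Choose a maximizing block for each, and let $B_l$ be a block not chosen. Place the corresponding maximally mixed states in the summand $B_l^\perp$ of the input of $\mathcal N_0$. They have the same environment state and attain the values $v_j(s)$. Together with the contribution of $\mathrm{id}_k$, this proves the law.

At level $k$, take the terms $f_{s_j}$ with $s_j=j/k$. Then $G_\theta(\mathcal M)\ge\sum_jv_j(s_j)$, and
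$$v_j(s_j)-v_i(s_j)=2\lambda\log2\,(i-j)^2.$$
Inputs of $\mathcal N_0$ with the same environment state have the same distribution $p$ of $l$. By concavity and phase symmetry, dephasing $l$ does not decrease $f_s$. For a dephased input, the output entropy exceeds its average conditioned on $l$ by at most $\log k$. Hence
$$f_{s_j}\le3\log k+\sum_lp_l\max_{i\ne l}v_i(s_j)\le3\log k+v_j(s_j)-2\lambda p_j\log2 .$$
Summing over $j$ gives $G_\theta(\mathcal N)\le G_\theta(\mathcal M)+5k\log k-2\lambda\log2$. The law fails for large $\lambda$. ∎

## V. Reversibility and complete passivity

### A. A reversible theory governed by the channel entropy

A receiver can turn communication into work, but work cannot make a channel transmit. This is one source of irreversibility. By Corollary 3(a), a use of $\mathrm{id}_d$ is worth $2\log d$ to the receiver. That is the lowest price at which it can be offered without providing unlimited work.

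Say that $\mathcal N$ simulates $\mathcal M$ at rate $r$ *with a metered wire* if $(r,w_A,-2\log d)$ is achievable from $\mathcal N\otimes\mathrm{id}_d$ for some $d$ and some $w_A$. Thus the sender's work is free and the receiver pays for the wire.

**Theorem 5.** With a metered wire, the rate $r$ is achievable if and only if
$$rD(\mathcal M\|\mathcal G)\le D(\mathcal N\|\mathcal G).$$

*Proof.* Necessity is the law with $\theta=(0,1,0)$, together with additivity. For sufficiency, let $\phi_*$ maximize $D_{\mathcal N}$. Choose $d$ with $2\log d\ge r\max I_{\mathcal M}$, and set $w_A=F(\phi_*)$. Then $\phi_*\otimes\pi$ is a partner of every $\phi$. ∎

The rates obtained axiomatically in [8] are thus realized by local unitaries and heat baths.

### B. Completely passive channels

Fix $A$, $B$ and a Hermitian channel observable $C_{BR}$. As in [1], define the charge $q(\mathcal M)=\operatorname{tr}[C_{BR}M_{BR}]$, where $M_{BR}$ is the Choi matrix. Call $\mathcal N:A\to B$ *completely passive* for a class of conversions if $q(\mathcal M)\ge q(\mathcal N)$ whenever $\mathcal N$ simulates $\mathcal M:A\to B$ at rate one within that class.

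For $(s,t)\in\Theta=[0,1]\times[0,\infty]$, define the first-level potential
$$g_{\mathcal M}(s,t)=\max_\phi\big[(1-s)I_{\mathcal M}(\phi)+sD_{\mathcal M}(\phi)-tF(\phi)\big].$$
At $t=\infty$ we set $\phi=\gamma_A$ and omit the last term. A maximizer has $F(\phi)=O(1/t)$, so $g_{\mathcal M}$ is continuous on the compact set $\Theta$. It is convex in $\mathcal M$ by Lemma 1.

**Theorem 6.**

(a) Let $H_B$ be trivial. With a metered wire, $\mathcal N$ is completely passive if and only if it is completely depolarizing or minimizes $q(\mathcal M)-\tau S(\mathcal M)$ over all channels for some $\tau\ge0$.

(b) Let the Hamiltonians be arbitrary, and suppose $\mathcal N$ is not a replacer. For zero-work conversions, $\mathcal N$ is completely passive if and only if it minimizes
$$q(\mathcal M)+\int_\Theta g_{\mathcal M}\,d\mu\tag{9}$$
over all channels for some finite measure $\mu\ge0$.

*Proof.* (a) By Theorem 5, the reachable channels are those with $S(\mathcal M)\ge S(\mathcal N)$. The completely depolarizing channel is the unique maximizer of $S$, so it reaches only itself. For any other $\mathcal N$, it is a strictly feasible point of this convex constraint. Lagrange duality gives the claim.

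(b) Suppose $\mathcal N$ minimizes (9). Every reachable $\mathcal M$ has $g_{\mathcal M}\le g_{\mathcal N}$, and hence $q(\mathcal M)\ge q(\mathcal N)$.

Conversely, let $\mathcal N$ be completely passive. We have $g_{\mathcal G}=0$ and $g_{\mathcal N}\ge I_{\mathcal N}(\gamma_A)>0$. Suppose $g_{\mathcal M}\le g_{\mathcal N}$. Then $(1-\epsilon)\mathcal M+\epsilon\mathcal G$ satisfies all first-level laws and has a full-rank Choi matrix. It is reachable by Theorem 2. Letting $\epsilon\to0$ gives $q(\mathcal M)\ge q(\mathcal N)$.

It follows that the open convex set
$$\{(y,f)\in\mathbb R\times C(\Theta):\ y>q(\mathcal M)-q(\mathcal N),\ f>g_{\mathcal M}-g_{\mathcal N}\ \text{ for some }\mathcal M\}$$
does not contain the origin. By the Hahn–Banach and Riesz theorems, there are $\alpha\ge0$ and a finite measure $\mu\ge0$, not both zero, such that
$$\alpha\,[q(\mathcal M)-q(\mathcal N)]+\int(g_{\mathcal M}-g_{\mathcal N})\,d\mu\ge0\quad\text{for all }\mathcal M .$$
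Taking $\mathcal M=\mathcal G$ excludes $\alpha=0$. Dividing by $\alpha$ gives (9). ∎

For $\tau>0$, a minimizer in (a) maximizes the channel entropy at its own value of the charge. It is therefore a thermal channel in the sense of [1]. The minimizers with $\tau=0$ are the analogues of ground states.

Conversely, take a thermal channel for strictly feasible constraints $C^j$. By Lagrange duality it minimizes $q-S$ for a combination $C=\sum_j\mu_jC^j$. For trivial $H_B$ it is thus completely passive for that $C$ in both settings. In (9) it corresponds to a point mass at $(s,t)=(1,0)$. Other measures give other channels.

**Proposition 7.** Let $A$ be a qubit, let $B\supset A$ be a qutrit, and let both Hamiltonians be trivial. Let $-q$ be the entanglement fidelity with the embedding $A\subset B$. The qubit depolarizing channel $\mathcal N$ of fidelity $f\in(1/4,1)$, viewed as a channel into $B$, is completely passive for zero-work conversions. It neither minimizes $q$ nor maximizes the channel entropy at its value of $q$.

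*Proof.* Let $h_2$ be the binary entropy and set $j(f)=2\log2-h_2(f)-(1-f)\log3$. This function is convex, and it is strictly increasing on $[1/4,1]$. By covariance and concavity, $\max I_{\mathcal N}=j(f)$.

Let $\mathcal M$ have fidelity greater than $f$. Sending the third output level into the qubit and then twirling gives a depolarizing channel of fidelity greater than $f$. Neither step increases $I_{\mathcal M}(\pi)$. Thus $\max I_{\mathcal M}>j(f)$, and $\mathcal M$ is not reachable.

Let $\Phi$ be the normalized Bell state. The channel with Choi state $f\Phi+(1-f)(\mathbb 1-\Phi)/5$ also has fidelity $f$. Both it and $\mathcal N$ are covariant, so their entropies are attained at the input $\pi$. Its entropy exceeds $S(\mathcal N)$ by $(1-f)\log(5/3)$. Finally, $f<1$ shows that $q$ is not minimal. ∎

This example does not depend on requiring a tensor-power target. On maximally entangled inputs, the reference systems are independent. For any protocol with $n$ uses and $n$ outputs, (6) therefore gives $\sum_iI(R_i:B_i)\le nj(f)$. By convexity, the average fidelity per copy is at most $f$. In particular, no unitaries applied before and after $\mathcal N^{\otimes n}$ lower the average charge on these inputs.

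## VI. Discussion

Theorem 2 describes every asymptotic conversion between finite-dimensional channels in the model of Sec. III A. It answers the questions of [1, Sec. VII] within that model. The channel entropy is an exact simulation cost, and it is one potential in a larger hierarchy. It becomes the only potential when the sender's work is free and communication can be bought at its work value.

Two features of the model matter for the result. First, work is counted on average. A battery with sharply defined energy could keep a further record of the input, and we have not determined which laws would then apply. Second, locally thermal entanglement is free. Without it, the problem would contain the unassisted quantum capacity, for which no general single-letter formula is known. Our converse assumes vanishing error, and we make no claim about the computational cost of the protocols.

## Appendix A: Some general lemmas

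The first lemma is a form of Landauer's principle. The construction in part (a) is standard [3,20].

**Lemma 8 (Work cost of local operations).** Let $\epsilon>0$. The following can be done by a unitary on the systems and a private thermal bath.

(a) Let $\sigma,\tau$ be full-rank states of $S$. The state of $S$ can be replaced by $\tau$, with work on every input $\rho$ at most
$$F(\tau)-\operatorname{tr}(H_S\rho)-\operatorname{tr}(\rho\log\sigma)+\epsilon .$$

(b) Let $L:S\to S'Z$ be an isometry, with $S'$ initially thermal, and let $\sigma$ be a full-rank state of $Z$. The channel $\operatorname{tr}_Z[L(\cdot)L^\dagger]$ can be implemented with error $\epsilon$, with work on every input $\rho$ at most
$$\operatorname{tr}\big[(H_{S'}-\log\sigma)L\rho L^\dagger\big]-\operatorname{tr}(H_S\rho)+\epsilon .$$

We call $Z$ the *scrap* and $\sigma$ the *guess* for it.

*Proof.* (a) Let $\rho_j=\sigma+(j/N)(\tau-\sigma)$ for $0\le j\le N$. The bath consists of copies $S_0,\dots,S_N$ of $S$ with Hamiltonians $-\log\rho_j$. Shift the contents cyclically, $S\to S_0\to\dots\to S_N\to S$. The work is
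$$\operatorname{tr}[H_S(\tau-\rho)]-\operatorname{tr}(\rho\log\sigma)-S(\sigma)+\sum_{j=1}^N\operatorname{tr}[(\rho_j-\rho_{j-1})\log\rho_j].$$
The last term does not depend on $\rho$. It is a Riemann sum converging to $S(\sigma)-S(\tau)$.

(b) Include $Z$ in the bath. First use (a), with the thermal state as the guess, to bring $S'Z$ into a state $\tau$ close to a pure state $|0\rangle$. This costs at most $\operatorname{tr}(H\tau)$, up to an arbitrarily small amount. Next apply a unitary mapping $|\psi\rangle_S|0\rangle$ to $|0\rangle_S\,L|\psi\rangle$. Finally use (a) to return $SZ$ to its thermal state, with the guess $\sigma_S\otimes\sigma$.

In the total work, the initial energy of $\tau$ cancels, and so does the final energy of $SZ$. As $\tau\to|0\rangle\langle0|$, the sum tends uniformly to the stated expression plus $-\langle0|\log\sigma_S|0\rangle$. Choose $\sigma_S$ to make that term small, and then choose $\tau$. ∎

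The next lemma draws a variable number of ebits from the baths while leaving almost no record of that number. It uses an embezzling state of the kind introduced in [21]. Let $|\Phi_\nu\rangle$ denote $\nu$ ebits.

**Lemma 9 (A thermal stack of ebits).** For each $N$ there is a state $|\Gamma\rangle_{XY}$ with thermal marginals and the following property. For each $\nu\le N$, local isometries map $|\Gamma\rangle$ to a vector within $\sqrt{2\nu/(N+1)}$ of $|\Gamma\rangle|\Phi_\nu\rangle|00\rangle$. Each isometry changes the bath's energy by $-\nu\log2$ or by $0$. In the thermal state, the second case has probability $\nu/(N+1)$.

*Proof.* Let $X$ and $Y$ be copies of $\bigoplus_{\ell=0}^N(\mathbb C^2)^{\otimes\ell}$. Give the summand $\ell$ the energy $\ell\log2+\log(N+1)$. The state
$$|\Gamma\rangle=(N+1)^{-1/2}\textstyle\bigoplus_\ell|\Phi_\ell\rangle$$
has thermal marginals. For $\ell\ge\nu$, each party moves the last $\nu$ qubits to an output register. For $\ell<\nu$, each party raises a flag, outputs zeros and leaves the bath unchanged. The overlap with the target vector is $1-\nu/(N+1)$. ∎

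The last lemma is a Gaussian version of decoupling [22,23].

**Lemma 10 (Random projection).** Let $\Omega:T\to Y_0$ have independent complex Gaussian entries of mean zero and variance $1/d$, where $d=\dim Y_0$. Let $\Psi_{TK}$ be a state, and let $\sigma\ge0$ satisfy $\|\Psi-\sigma\|_1\le\epsilon$. Put $\kappa=\operatorname{rank}(\sigma_K)\operatorname{tr}(\sigma^2)$. Then
$$\mathbb E\,\|\Omega\Psi\Omega^\dagger-\pi_{Y_0}\otimes\Psi_K\|_1\le2\epsilon+\sqrt{\kappa d},\tag{A1}$$
$$\mathbb E\,\|\operatorname{tr}_{Y_0}(\Omega\Psi\Omega^\dagger)-\Psi_K\|_1\le2\epsilon+\sqrt{\kappa/d}.\tag{A2}$$

*Proof.* We have $\mathbb E\,\Omega^\dagger\Omega=\mathbb 1$. Splitting a Hermitian operator $O$ into its positive and negative parts gives $\mathbb E\|\Omega O\Omega^\dagger\|_1\le\|O\|_1$. Replacing $\Psi$ by $\sigma$ therefore costs at most $2\epsilon$. Wick's formula gives
$$\mathbb E\|\Omega\sigma\Omega^\dagger-\pi\otimes\sigma_K\|_2^2=\operatorname{tr}\sigma^2,\qquad\mathbb E\|\operatorname{tr}_{Y_0}(\Omega\sigma\Omega^\dagger)-\sigma_K\|_2^2=\frac{\operatorname{tr}\sigma^2}{d}.$$
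These operators have rank at most $d\operatorname{rank}\sigma_K$ and $\operatorname{rank}\sigma_K$, respectively. The Cauchy–Schwarz inequality completes the proof. ∎

We apply the lemma to products of $O(n)$ states of bounded dimension. Fix $\xi>0$. Let $P$ project onto the eigenvalues of $\Psi_{TK}$ that are at most $e^{-S(TK)+\xi n}$. Let $P_K$ project onto the eigenvalues of $\Psi_K$ that are at least $e^{-S(K)-\xi n}$. For $\sigma=P_KP\Psi PP_K$, the Chernoff bound and the gentle measurement lemma give
$$\kappa\le e^{-S(T|K)+2\xi n},\qquad\epsilon\le e^{-cn}\tag{A3}$$
for some $c>0$ and all large $n$. The constant $c$ is uniform over the states, because $\sum_ip_i^{1/2}$ is bounded in terms of the dimension alone.

## Appendix B: Achievability of the second laws

Assume condition (ii) of Theorem 2.

First suppose that $\mathcal N$ is a replacer, with output $\sigma'$. Then (3) forces $\mathcal M$ to be a replacer, with an output $\sigma$ satisfying $rF(\sigma)\le F(\sigma')+w_B$. Taking $\phi=\gamma_A$ in (3) also gives $w_A\ge0$. The sender does nothing. The receiver uses Lemma 8(a) to thermalize $B'^n$ and to prepare $B^m$, with full-rank approximations to $\sigma'^{\otimes n}$ and $\sigma^{\otimes m}$.

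From now on $\mathcal N$ is not a replacer. Fix $\delta\in(0,1/2)$. Constants in $O(\delta n)$ depend only on the channels, the Hamiltonians and $r$. Other constants may also depend on $\delta$.

### 1. Coherent conversion for one pair of inputs

**Lemma 11.** There is $\alpha>0$ such that the following holds for all large $n$. Let $m\le rn$, and let $\phi,\phi'$ satisfy
$$mI_{\mathcal M}(\phi)\le nI_{\mathcal N}(\phi')+\delta n.$$
Define $h$ by (8) and put $\nu=\lceil(h+\delta n)/\log2\rceil$. Let $Q$ consist of $\lceil2\delta n/\log2\rceil$ qubits. Let $|\eta'\rangle_{E'J}$ be any purification of $\widehat{\mathcal N}(\phi')$ with $J\simeq E'$.

Then $\nu\ge0$, and there are isometries
$$U:A^mX_0\to E^mA'^nQZ_A,\qquad V:B'^nQY_0\to B^mJ^nZ_B,$$
where $X_0,Y_0$ have $\nu$ qubits and $Z_A,Z_B$ have $O(n)$ qubits, with the following properties.

(a) The operator
$$\Delta=V\,V_{\mathcal N}^{\otimes n}\,U\big(\,\cdot\otimes|\Phi_\nu\rangle\big)-V_{\mathcal M}^{\otimes m}(\cdot)\otimes|\eta'\rangle^{\otimes n}|0\rangle_{Z_A}|0\rangle_{Z_B}$$
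satisfies $\operatorname{tr}(\Delta^\dagger\Delta\,\phi^{\otimes m})\le e^{-\alpha n}$.

(b) On the input $\phi^{\otimes m}$, the energy of $A'^n$ is within $\delta n$ of $n\operatorname{tr}(H_{A'}\phi')$, except with probability $e^{-\alpha n}$. The same holds for the energy of $B'^n$ and $n\operatorname{tr}[H_{B'}\mathcal N(\phi')]$.

*Proof.* We have $S(\phi')\ge I_{\mathcal N}(\phi')/2$. Subadditivity gives $S(\phi)-S(\widehat{\mathcal M}(\phi))\le I_{\mathcal M}(\phi)/2$. Hence $h\ge-\delta n/2$ and $\nu\ge0$.

Let $Q'$ be maximally entangled with $Q$, and consider
$$|\Psi\rangle=(V_{\mathcal M}|\phi\rangle_{AR})^{\otimes m}\otimes|\phi'\rangle_{A'R'}^{\otimes n}\otimes|\Phi\rangle_{QQ'}.$$
Put $T=B^mR'^nQ'$ and $|\Xi\rangle=\Omega|\Psi\rangle$, where $\Omega:T\to Y_0$ is as in Lemma 10 with $d=2^\nu$. Expressions involving $E'$ refer to the states after $V_{\mathcal N}^{\otimes n}$ has been applied. Direct calculation gives
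$$
\begin{aligned}
S(T|R^m)&=h+\log d_Q,\\
S(T|R^mE^mE'^n)&=nI_{\mathcal N}(\phi')-mI_{\mathcal M}(\phi)-h+\log d_Q,\\
S(T|A'^n)&=mI(B:E)_{V_{\mathcal M}\phi V_{\mathcal M}^\dagger}-h+\log d_Q .
\end{aligned}
$$
The first is at least $\log d+\delta n-\log2$. The other two are at least $-\log d+2\delta n$.

Apply (A1) to the first choice of $K$ and (A2) to the other two, using (A3) with $\xi=\delta/4$. The sum of the three expected errors is exponentially small. For some $\Omega$, and after normalizing $\Xi$, we therefore have
$$\Xi_{R^mY_0}\approx\phi_R^{\otimes m}\otimes\pi,\qquad\Xi_{R^mE^mE'^n}\approx\Psi_{R^mE^m}\otimes\widehat{\mathcal N}(\phi')^{\otimes n},\qquad\Xi_{A'^n}\approx\phi'^{\otimes n}.$$
The trace-norm errors are exponentially small, uniformly in $\phi$ and $\phi'$.

By the first relation and Uhlmann's theorem, an isometry $U$ maps $|\phi\rangle^{\otimes m}|\Phi_\nu\rangle$ close to $|\Xi\rangle|0\rangle$. By the second, an isometry $V$ maps $V_{\mathcal N}^{\otimes n}|\Xi\rangle$ close to $(V_{\mathcal M}|\phi\rangle)^{\otimes m}|\eta'\rangle^{\otimes n}|0\rangle$. The registers $Z_A,Z_B$ provide the dimension needed for these isometries. We choose their phases so that both statements hold in vector norm. This proves (a). The third relation and Hoeffding's inequality prove (b). ∎

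### 2. A finite set of labels

Put $\zeta=\alpha/(2r)$. Fix an output state $\eta$ of $\widehat{\mathcal M}$, take $\eta'$ from (ii), and let $\sigma=(1-\delta)\eta+\delta\pi$. Call a pair $(\phi,\phi')$ *admissible* if $\widehat{\mathcal N}(\phi')=\eta'$ and (3) holds with $\delta$ added to each right side. Call it *good for* an input $\psi$ if
$$
\begin{gathered}
\psi<e^\zeta\phi,\qquad-\operatorname{tr}[\widehat{\mathcal M}(\psi)\log\sigma]<S(\widehat{\mathcal M}(\phi))+3\delta,\\
|\operatorname{tr}[H_A(\psi-\phi)]|<\delta,\qquad|\operatorname{tr}[H_B\mathcal M(\psi-\phi)]|<\delta .
\end{gathered}\tag{B1}
$$
These conditions define an open set of inputs $\psi$.

Every $\psi$ with $\widehat{\mathcal M}(\psi)=\eta$ has an admissible good pair. Take its partner $\phi'$, and take $\phi=(1-\epsilon)\psi+\epsilon\pi$ with $\epsilon>0$ small. Here we use $-\operatorname{tr}(\eta\log\sigma)\le S(\eta)+2\delta$.

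By compactness, finitely many admissible pairs serve all these $\psi$. The inputs served by none of them form a compact set whose image under $\widehat{\mathcal M}$ omits $\eta$. The same pairs therefore serve every input whose environment state lies in the closure of some open neighborhood of $\eta$.

Finitely many such neighborhoods cover the outputs of $\widehat{\mathcal M}$. Index them by $u$, with associated states $\eta'_u$ and $\sigma_u$. Index their pairs by labels $x=(u,i)$, and write them as $(\phi_x,\phi'_x)$. Fix one purification $|\eta_u'\rangle$ for each $u$. It does not depend on $i$.

We use the following consequence of tomography. Given a finite open cover of a compact set of states, a measurement on $m_1$ copies names a member containing the true state. Its failure probability is exponentially small in $m_1$, uniformly on the set. It suffices to estimate the state to within half a Lebesgue number of the cover.

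Take $m_1=\lceil\sqrt n\,\rceil$ and apply this fact twice. We obtain a measurement $\{P_u\}$ on $E^{m_1}$ and, for each $u$, a measurement $\{P_{i|u}\}$ on $A^{m_1}$. Apply them to $\widehat{\mathcal M}(\psi)^{\otimes m_1}$ and to a separate sample $\psi^{\otimes m_1}$. The resulting label is good for $\psi$ except with probability $e^{-c'\sqrt n}$, for some $c'>0$ independent of $\psi$.

### 3. The protocol and its error

Let $m=\lfloor rn\rfloor$ and $m_0=m-2m_1$. For each label $x$, apply Lemma 11 to $m_0$ copies, the pair $(\phi_x,\phi_x')$ and the purification $|\eta_u'\rangle$. Call the results $\nu_x,U_x,V_x,\Delta_x$.

We first describe an idealized protocol. It has a perfect link for $O(\delta n)$ qubits, and it obtains $|\Phi_{\nu_x}\rangle$ exactly, controlled on $x$.

1. The sender applies a shared random permutation to the inputs. She divides them into two samples of size $m_1$ and a main block of size $m_0$.
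2. She applies $V_{\mathcal M}^{\otimes m_1}$ to the first sample, and then $\sum_u|u\rangle|u\rangle\otimes P_u^{1/2}$ to its environments. Controlled on $u$, she applies the isometry $T_u=\sum_i|i\rangle\otimes P_{i|u}^{1/2}$ to the second sample.
3. Controlled on $x=(u,i)$, the parties obtain $|\Phi_{\nu_x}\rangle$, and the sender applies $U_x$ to the main block.
4. She sends $A'^n$ through $\mathcal N^{\otimes n}$. Over the link she sends $x$, $Q$, the outputs of the first sample and the whole second sample. She keeps one copy of $u$ and no copy of $i$.
5. The receiver applies $V_x$. He then applies a unitary mapping $T_u|\chi\rangle$ to $|0\rangle|\chi\rangle$, and applies $V_{\mathcal M}^{\otimes m_1}$ to the second sample. Finally he undoes the permutation.

Suppose every $\Delta_x$ were zero. The action on the main block would then be independent of $i$, so step 5 would undo $T_u$ exactly. The protocol would be $V_{\mathcal M}^{\otimes m}$ followed by an isometry on environment systems only. It would simulate $\mathcal M^{\otimes m}$ exactly.

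For a fixed permutation, let $\Delta$ be the difference between the protocol's isometry and this exact one. Let $\{\Pi_x\}$ be the measurement on the two samples that gives the label. Orthogonality of the labels implies
$$\Delta^\dagger\Delta=\sum_x\Pi_x\otimes\Delta_x^\dagger\Delta_x.$$
We have $\|\Delta_x\|\le2$. If $x$ is good for $\psi$, then $\psi^{\otimes m_0}\le e^{\alpha n/2}\phi_x^{\otimes m_0}$ by (B1). Hence
$$\operatorname{tr}(\Delta^\dagger\Delta\,\psi^{\otimes m})\le4e^{-c'\sqrt n}+e^{-\alpha n/2}\quad\text{for all }\psi.\tag{B2}$$

The postselection technique [24] provides a probability measure $d\psi$ such that every permutation-invariant state $\bar\rho$ on $A^m$ obeys
$$\bar\rho\le(m+1)^{d_A^2-1}\int\psi^{\otimes m}\,d\psi.\tag{B3}$$
On any purified input, the error of the idealized protocol is at most $[\operatorname{tr}(\Delta^\dagger\Delta\bar\rho)]^{1/2}$, where $\bar\rho$ is the symmetrized input marginal. By (B2) and (B3), this tends to zero uniformly.

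We now remove the two idealizations.

*The ebits.* Use Lemma 9 with $N=n^2$. The sender applies her isometry in step 3, and the receiver applies his once he holds $x$. With a perfect link, his isometry commutes with everything in between, so it can be moved next to hers. Since $\nu_x=O(n)$, the total isometry changes by $O(n^{-1/2})$ in operator norm.

*The link.* Since $\mathcal N$ is not a replacer, $I_{\mathcal N}(\pi)>0$. Entanglement-assisted coding [12,25] then transmits $t$ qubits with vanishing diamond-norm error using $O(t)$ uses of $\mathcal N$ and $O(t)$ ebits. The link thus needs $O(\delta n)$ further uses. Its encoder and decoder have dilations on $O(\delta n)$ qubits.

The resulting protocol has error $o(1)$. Its shared states are the stack, the permutation and the ebits for the link. The last two have trivial Hamiltonians, so all three have thermal marginals.

### 4. The work

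Each party's whole action is an isometry, which we implement by Lemma 8(b) with $\epsilon\to0$. Let $\sigma'_u=(1-\delta)(\eta'_u)_J+\delta\pi$. Each party's scrap contains a copy of $u$. We take the guess to be uniform over $u$ and, given $u$, the product of

- $\sigma_u^{\otimes m_0}$ on $E^{m_0}$ for the sender, and $\sigma_u'^{\otimes n}$ on $J^n$ for the receiver;
- $\tfrac12(|0\rangle\langle0|+\pi)$ on $Z_A$ or $Z_B$;
- the thermal states of the stack and of the permutation register;
- the maximally mixed state on the remaining $O(\delta n)$ qubits.

The permutation register contributes no work. The stack contributes its change in energy, given by Lemma 9. Up to $O(\delta n)+o(n)$, we obtain
$$
\begin{aligned}
W_A&\le\langle H_{A'^n}\rangle-\langle H_{A^{m_0}}\rangle+\langle-\log\sigma_u^{\otimes m_0}\rangle-\langle\nu_x\rangle\log2+O(n)\Pr[Z_A\ne0],\\
W_B&\le\langle H_{B^{m_0}}\rangle-\langle H_{B'^n}\rangle+\langle-\log\sigma_u'^{\otimes n}\rangle-\langle\nu_x\rangle\log2+O(n)\Pr[Z_B\ne0].
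\end{aligned}\tag{B4}
$$
Each bracket is evaluated at the stage when its system is present. Every observable here has norm $O(n)$, as does the change in the stack's energy. We may therefore evaluate (B4) in the idealized protocol, at a cost of $o(n)$.

Measure any one of these observables together with the label. On an input $\psi^{\otimes m}$, each of the following bounds fails with probability exponentially small in $\sqrt n$:
$$
\begin{aligned}
H_{A'^n}&\le n\operatorname{tr}(H_{A'}\phi'_x)+\delta n, & H_{B'^n}&\ge n\operatorname{tr}[H_{B'}\mathcal N(\phi'_x)]-\delta n,\\
H_{A^{m_0}}&\ge m_0\big(\operatorname{tr}(H_A\phi_x)-2\delta\big), & H_{B^{m_0}}&\le m_0\big(\operatorname{tr}[H_B\mathcal M(\phi_x)]+2\delta\big),\\
-\log\sigma_u^{\otimes m_0}&\le m_0\big(S(\widehat{\mathcal M}(\phi_x))+4\delta\big), & -\log\sigma_u'^{\otimes n}&\le n\big(S(\eta'_u)+3\delta\big),\\
Z_A&=0, & Z_B&=0 .
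\end{aligned}
$$
To see this, restrict to good labels. The first row follows from Lemma 11(b) and $\psi^{\otimes m_0}\le e^{\alpha n/2}\phi_x^{\otimes m_0}$. For the other rows, Lemma 11(a) and the same operator inequality let us replace the final state of the main block by the exact one. They then follow from (B1) and Hoeffding's inequality.

Each failure probability is a positive linear function of the input. By (B3), it tends to zero uniformly over all inputs.

Insert these bounds into (B4), and use
$$\nu_x\log2\ge nS(\phi'_x)+m_0S(\widehat{\mathcal M}(\phi_x))-m_0S(\phi_x).$$
With (2) and $\widehat{\mathcal N}(\phi_x')=\eta_u'$, this gives, for every input,
$$
\begin{aligned}
W_A&\le\max_x\big[nF(\phi'_x)-m_0F(\phi_x)\big]+O(\delta n)+o(n),\\
W_B&\le\max_x\big[m_0D_{\mathcal M}(\phi_x)-nD_{\mathcal N}(\phi'_x)\big]+O(\delta n)+o(n).
\end{aligned}
$$
Every pair is admissible and $m_0=rn-O(\sqrt n)$. For large $n$ we conclude that $W_A\le n(w_A+O(\delta))$ and $W_B\le n(w_B+O(\delta))$. The protocol uses $(1+O(\delta))n$ copies of $\mathcal N$ and has error $o(1)$. Since $\delta$ is arbitrary, $(r,w_A,w_B)$ is achievable. This completes the proof of Theorem 2. ∎
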